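\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Max-sum diversity via the centroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Max-sum diversification} asks for a feasible set of points whose pairwise distances have the largest possible sum. Cevallos, Eisenbrand and Zenklusen showed that the problem has a PTAS when the distance is of negative type and the feasible sets form a matroid. Their first proof rounds the solution of a convex program. Their second analyzes local search by means of Brualdi's exchange theorem and inequalities for the distances between two sets.

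We give a simpler analysis of local search. Each point is weighted by its squared distance from the centroid of the current solution. One identity then reduces the analysis to a comparison of sums of weights, which is settled by sorting and the augmentation axiom. The proof is self-contained and gives the factor $1-5/k$ for matroids of rank $k$.
\end{abstract}

\section{Introduction}

A short list of search results is of little use if all its entries say the same thing. A common remedy is to measure the dissimilarity of items by a distance and to select items that are far apart. Side constraints, such as a quota for each source, can often be expressed by a matroid.

The resulting problem is the following. Let $X=\{1,\dots,n\}$ and let $d\colon X\times X\to\R_{\geq0}$ be a \emph{distance}, that is, a symmetric function with $d(i,i)=0$ for all $i$. The triangle inequality is not assumed. Given a matroid $(X,\I)$, \emph{max-sum diversification} ($\MSD$) is the problem
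\[
\OPT=\max_{S\in\I}f(S),\qquad\text{where}\qquad f(S)=\frac12\sum_{i,j\in S}d(i,j).
\]
The distances are given as rational numbers and the matroid by an independence oracle. Its rank is denoted by $k$.

\bigskip\noindent
For metric distances, the factor $1/2$ was obtained by Hassin et al.~\cite{HRT} under a cardinality constraint. Abbassi et al.~\cite{AMT} and Borodin et al.~\cite{BLY} reached the same factor for matroids by local search. Cevallos, Eisenbrand and Zenklusen~\cite{CEZ16} discovered that much more is possible for distances of \emph{negative type}, a class that includes the $\ell_1$, $\ell_2$ and Jaccard distances. They obtained the factor $1-O(\frac{\log k}{k})$, and hence a PTAS, by solving a relaxation with the ellipsoid method and rounding along a chain of tight sets of the matroid polytope.

The same authors later showed that local search achieves the factor $1-5/k$~\cite{CEZ17}. Theirs is the simplest proof of the PTAS that we know of, and the work closest to ours. It pairs the current basis with an optimal one by Brualdi's bijective exchange theorem~\cite{Brualdi}. An inequality for the sum of the distances between two sets is then applied in two ways, to bound the total length of the pairs and to compare the two bases. These estimates are inserted into an expansion of the total gain of the $k$ exchanges~\cite[Lemmas~5--8]{CEZ17}.

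\subsubsection*{Contributions of this paper}

We give a simpler proof of the main theorem of~\cite{CEZ16}.

\begin{theorem}[\cite{CEZ16}]\label{thm:main}
For distances of negative type, $\MSD$ under a matroid constraint admits a deterministic polynomial time approximation scheme.
\end{theorem}

\noindent The proof has two steps.
\begin{enumerate}[a)]
\item We represent $d$ by squared Euclidean distances and weight each point by its squared distance from the centroid of the current basis $A$. A single identity shows that the resulting linear function is an upper bound on $f$, is exact at $A$, and is almost exact one swap away from $A$.
\item We sort $A$ and an optimal basis by weight and compare them position by position. The augmentation axiom supplies a suitable swap for each position. These swaps need not form a bijection.
\end{enumerate}
Thus Brualdi's theorem, the inequality between two sets and the bound on the lengths of the pairs all drop out, and no convex programming or rounding is needed.

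The algorithm, the factor $1-5/k$ and the statement of the progress bound in Lemma~\ref{lem:gain} are those of~\cite{CEZ17}. Our contribution is the proof, whose ingredients are classical. The identity in a) is Huygens' formula for the variance, familiar from the single-point moves of $k$-means clustering~\cite{HW}. It appears, with an arbitrary origin, in the concavity proof of~\cite{CEZ16}, and centroids are used for squared Euclidean dispersion in~\cite{CEM}. Step b) adapts the standard proof that the greedy algorithm is optimal for matroids~\cite{Rado,Gale,Edmonds}.

Since the weights are explicit, the argument gives a little more. After the proof we note that it extends to the fractional optimum and to linear scores, saves a factor $k$ in oracle calls over~\cite{CEZ17}, and determines the worst-case quality of a local optimum exactly.

\section{Preliminaries}

A \emph{polynomial time approximation scheme (PTAS)} finds, for each fixed $\varepsilon>0$, a feasible set of value at least $(1-\varepsilon)\OPT$ in polynomial time. If $k\leq1$, then $\OPT=0$, so we assume $k\geq2$ throughout. For $w\colon X\to\R$ and $S\subseteq X$ we write $w(S)=\sum_{i\in S}w(i)$.

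\subsubsection*{Negative type and embeddings}

Let $D$ be the matrix with entries $d(i,j)$ and let $H=\{z\in\R^n:\sum_iz_i=0\}$. The distance $d$ is of \emph{negative type} if $z^TDz\leq0$ for all $z\in H$. We use one direction of Schoenberg's characterization and recall its proof.

\begin{theorem}[\cite{Schoenberg}]\label{thm:embed}
If $d$ is of negative type, then there are vectors $v_1,\dots,v_n$ in a Euclidean space such that $d(i,j)=\norm{v_i-v_j}^2$ for all $i,j\in X$.
\end{theorem}

\begin{proof}
The quadratic form $-\frac12z^TDz$ is positive semidefinite on $H$, so it equals $\norm{Lz}^2$ for a linear map $L$ on $H$. Its value at $e_i-e_j$ is $d(i,j)$. Take $v_i=L(e_i-e_1)$.
\end{proof}

\noindent These vectors occur only in the analysis.

\subsubsection*{Matroids and swaps}

The \emph{independent sets} of a matroid form a nonempty family $\I\subseteq2^X$ that is closed under taking subsets and satisfies the \emph{augmentation axiom}: if $I,J\in\I$ and $|I|<|J|$, then $I\cup\{e\}\in\I$ for some $e\in J\setminus I$. The maximal independent sets are the \emph{bases}, and they all have size $k$. Since $d\geq0$, the value $\OPT$ is attained by a basis.

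A \emph{swap} replaces a basis $A$ by a basis of the form $A-a+b=(A\setminus\{a\})\cup\{b\}$ with $a\in A$. Its \emph{gain} is $f(A-a+b)-f(A)$. We allow $b=a$, so there is always a swap of gain zero.

\section{A linear bound that is exact at the current basis}

The following lemma contains all that we need to know about the distance.

\begin{lemma}\label{lem:weights}
Let $d$ be of negative type and let $A$ be a basis. There are weights $w\colon X\to\R_{\geq0}$ such that $f(A)=w(A)$, every basis $B$ satisfies $f(B)\leq w(B)$, and every swap satisfies
\begin{equation}\label{eq:swap}
f(A-a+b)-f(A)\;\geq\;\Bigl(1-\frac2k\Bigr)w(b)-\Bigl(1+\frac2k\Bigr)w(a).
\end{equation}
\end{lemma}

\begin{proof}
Translate the vectors of Theorem~\ref{thm:embed} so that $\sum_{i\in A}v_i=0$, and put $w(i)=k\norm{v_i}^2$. For every set $S$ of size $k$, expanding the squares gives
\begin{equation}\label{eq:identity}
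f(S)=\frac12\sum_{i,j\in S}\norm{v_i-v_j}^2=w(S)-\Bigl\lVert\sum_{i\in S}v_i\Bigr\rVert^2.
\end{equation}
The subtracted term is zero for $S=A$ and nonnegative for $S=B$. For $S=A-a+b$ it equals
\[
\norm{v_b-v_a}^2\leq2\norm{v_a}^2+2\norm{v_b}^2=\frac2k\bigl(w(a)+w(b)\bigr),
\]
while $w(S)=f(A)-w(a)+w(b)$.
\end{proof}

\section{Negative type MSD by single swaps}

We now prove the quantitative form of Theorem~\ref{thm:main}. It contains the guarantee $1-O(\frac{\log k}{k})$ of~\cite{CEZ16}.

\begin{theorem}[\cite{CEZ17}]\label{thm:ratio}
Given a distance of negative type and a matroid of rank $k$, one can find a basis $A$ with $f(A)\geq(1-\frac5k)\OPT$ in deterministic polynomial time.
\end{theorem}

\noindent Theorem~\ref{thm:main} follows: use this algorithm if $k\geq5/\varepsilon$, and otherwise examine all of the at most $n^{5/\varepsilon}$ sets of size $k$.

\subsection*{The swapping procedure}

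Start with any basis and, $k^2$ times, perform a swap of largest gain. Each iteration examines at most $nk$ sets, so the procedure runs in polynomial time. Its progress is bounded by the next lemma, whose proof follows below.

\begin{lemma}\label{lem:gain}
For every basis $A$, the largest gain $\Delta$ of a swap satisfies
\[
k\Delta\;\geq\;\Bigl(1-\frac4k\Bigr)\OPT-f(A).
\]
\end{lemma}

\noindent The value of the current basis is nonnegative and never decreases. If the final value were less than $(1-\frac5k)\OPT$, then by the lemma each of the $k^2$ iterations would have gained more than $\OPT/k^2$. The final value would then exceed $\OPT$, which is impossible. This proves Theorem~\ref{thm:ratio}.

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $w$ be the weights of Lemma~\ref{lem:weights} and let $B$ be an optimal basis. List both $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$ in order of nonincreasing weight.

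Fix $j\in\{1,\dots,k\}$. Augment $\{a_1,\dots,a_{j-1}\}$ by an element $b$ of the larger independent set $\{b_1,\dots,b_j\}$. Then augment $k-j$ more times from $A$ to obtain a basis. These last steps add all but one of the elements $a_j,\dots,a_k$. If $a$ is the remaining one, the basis obtained is $A-a+b$. Since $w(b)\geq w(b_j)$ and $w(a)\leq w(a_j)$, inequality~\eqref{eq:swap} yields
\begin{equation}\label{eq:position}
\Delta\;\geq\;\Bigl(1-\frac2k\Bigr)w(b_j)-\Bigl(1+\frac2k\Bigr)w(a_j).
\end{equation}
Summing over $j$ and using $w(B)\geq\OPT\geq f(A)=w(A)$, we get
\[
k\Delta\;\geq\;\Bigl(1-\frac2k\Bigr)w(B)-\Bigl(1+\frac2k\Bigr)w(A)\;\geq\;\Bigl(1-\frac4k\Bigr)\OPT-f(A).\qedhere
\]
\end{proof}

\noindent The proof of Theorem~\ref{thm:main} is complete. The rest of the paper records by-products.

\begin{remark}\label{rem:frac}
The guarantee in~\cite{CEZ16} holds against the fractional optimum $\OPT^*=\max_{x\in P}\frac12x^TDx$, where $P$ is the convex hull of the characteristic vectors of the independent sets. So does the one above. In the proof of Lemma~\ref{lem:gain}, let $B$ be a basis of maximum weight. Every $x\in P$ is nonnegative and has $\sum_ix_i\leq k$, so
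\[
\frac12x^TDx=\Bigl(\sum_ix_i\Bigr)\sum_ix_i\norm{v_i}^2-\Bigl\lVert\sum_ix_iv_i\Bigr\rVert^2\leq\sum_ix_iw(i)\leq w(B).
\]
Hence $w(B)\geq\OPT^*\geq f(A)$, and Lemma~\ref{lem:gain} and Theorem~\ref{thm:ratio} hold with $\OPT^*$ in place of $\OPT$. In particular, $\OPT\geq(1-\frac5k)\OPT^*$. Up to the constant, this matches the instances in~\cite{CEZ16} for which $\OPT/\OPT^*$ tends to $1-\frac1k$.
\end{remark}

\begin{remark}
As in~\cite{CEZ16,CEZ17}, one may add scores $s\colon X\to\R_{\geq0}$ and maximize $g(S)=f(S)+s(S)$. Put $p=(1+\frac2k)w+s$ and $q=(1-\frac2k)w+s$. By~\eqref{eq:swap}, a swap increases $g$ by at least $q(b)-p(a)$. In the proof of Lemma~\ref{lem:gain}, sort $A$ by $p$ and a $g$-optimal basis $B$ by $q$. The largest gain in $g$ then satisfies
\[
k\Delta\geq q(B)-p(A)\geq\Bigl(1-\frac2k\Bigr)g(B)-\Bigl(1+\frac2k\Bigr)g(A),
\]
and the factor $1-\frac5k$ follows as before.
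\end{remark}

\begin{remark}
The proof also shows how to find a good swap without trying all of them. Expanding $\sum_{a\in A}\norm{v_i-v_a}^2$ gives
\[
w(i)=\sum_{a\in A}d(i,a)-\frac{f(A)}{k},
\]
so the weights can be initialized with $O(nk)$ operations and updated after a swap with $O(n)$ operations. Compute a basis $B$ of maximum weight by the greedy algorithm~\cite{Edmonds}. Choose the $j$ that maximizes the right-hand side of~\eqref{eq:position}, and perform the swap constructed for this $j$. This takes $O(n)$ oracle calls and $O(n\log n)$ further operations. Since $w(B)\geq\OPT$, the gain of this swap obeys the bound of Lemma~\ref{lem:gain}.

As in~\cite{CEZ17}, that bound says that the gap $\gamma_t=(1-\frac4k)\OPT-f(A_t)$ of the basis $A_t$ after $t$ iterations satisfies $\gamma_{t+1}\leq(1-\frac1k)\gamma_t$. Thus $\gamma_t\leq\OPT/k$ for $t=\lceil k\ln k\rceil$. The factor $1-\frac5k$ is reached with $O(nk\log k)$ oracle calls and distance evaluations, compared with $O(nk^2\log k)$ in~\cite{CEZ17}.
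\end{remark}

Finally, we determine how poor a local optimum can be. Let $\lambda=\frac{k+1}{k-1}$. In the proof of Lemma~\ref{lem:weights} we may instead use the estimate
\[
\norm{v_b-v_a}^2\leq(1+\lambda)\norm{v_a}^2+\Bigl(1+\frac1\lambda\Bigr)\norm{v_b}^2=\frac{2}{k-1}\,w(a)+\frac{2}{k+1}\,w(b).
\]
The right-hand side of~\eqref{eq:swap} becomes $w(b)/\lambda-\lambda w(a)$, and the proof of Lemma~\ref{lem:gain} gives $k\Delta\geq\OPT/\lambda-\lambda f(A)$. So $\Delta=0$ implies $f(A)\geq\OPT/\lambda^2$.

For a matching example, take distinct unit vectors $u_1,\dots,u_k\in\R^2$ with sum zero. Let $X$ consist of the $k$ pairs $\{u_i,-\lambda u_i\}$ with squared Euclidean distances. These are of negative type, since for any points $v_i$ and $z\in H$ one has $\sum_{i,j}z_iz_j\norm{v_i-v_j}^2=-2\norm{\sum_iz_iv_i}^2$. Call a set independent if it contains at most one point of each pair. By~\eqref{eq:identity}, every nontrivial swap at $A=\{u_1,\dots,u_k\}$ has gain $k\lambda^2-k-(1+\lambda)^2=0$, whereas the basis $X\setminus A$ has value $\lambda^2f(A)$. We have shown the following.

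\begin{theorem}
For distances of negative type, a basis $A$ that no swap improves satisfies $f(A)\geq\bigl(\frac{k-1}{k+1}\bigr)^2\OPT$. This factor is best possible for every $k\geq2$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AMT} Z.~Abbassi, V.~S. Mirrokni, and M.~Thakur. Diversity maximization under matroid constraints. In \emph{Proc.\ KDD}, 2013.

\bibitem{BLY} A.~Borodin, H.~C. Lee, and Y.~Ye. Max-sum diversification, monotone submodular functions and dynamic updates. In \emph{Proc.\ PODS}, 2012.

\bibitem{Brualdi} R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bull.\ Austral.\ Math.\ Soc.}, 1:161--167, 1969.

\bibitem{CEM} A.~Cevallos, F.~Eisenbrand, and S.~Morell. Diversity maximization in doubling metrics. arXiv:1809.09521, 2018.

\bibitem{CEZ16} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen. Max-sum diversity via convex programming. In \emph{Proc.\ SoCG}, 2016. arXiv:1511.07077.

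\bibitem{CEZ17} A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen. Local search for max-sum diversification. In \emph{Proc.\ SODA}, 2017. Our comparisons and numbering refer to arXiv:1607.04557. Journal version: An improved analysis of local search for max-sum diversification. \emph{Math.\ Oper.\ Res.}, 44(4):1494--1509, 2019.

\bibitem{Edmonds} J.~Edmonds. Matroids and the greedy algorithm. \emph{Math.\ Programming}, 1:127--136, 1971.

\bibitem{Gale} D.~Gale. Optimal assignments in an ordered set: an application of matroid theory. \emph{J.\ Combin.\ Theory}, 4:176--180, 1968.

\bibitem{HW} J.~A. Hartigan and M.~A. Wong. Algorithm AS 136: a $k$-means clustering algorithm. \emph{J.\ Roy.\ Statist.\ Soc.\ Ser.\ C}, 28:100--108, 1979.

\bibitem{HRT} R.~Hassin, S.~Rubinstein, and A.~Tamir. Approximation algorithms for maximum dispersion. \emph{Oper.\ Res.\ Lett.}, 21:133--137, 1997.

\bibitem{Rado} R.~Rado. Note on independence functions. \emph{Proc.\ London Math.\ Soc.\ (3)}, 7:300--320, 1957.

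\bibitem{Schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans.\ Amer.\ Math.\ Soc.}, 44:522--536, 1938.

\end{thebibliography}

\end{document}
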